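# A short convergence proof for the iterative weighted thresholding method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, Huang, Chen and Peng introduced an iterative weighted thresholding method for sparse solutions of linear equations, in which a vector and its binary weights are updated together. We give a short, self-contained proof of their convergence theorem, with all of its conclusions and constants. As in their theorem, the parameters are fixed and positive, and the proximal parameter exceeds the Lipschitz constant of the least squares gradient. Their analysis starts from an explicit thresholding formula and splits into two parameter regimes. Ours uses no thresholding formula and treats both regimes at once. Two comparisons in a scalar problem bound the size of a step that changes a weight, and one quadratic identity gives the descent, the rate and the convergence of the iterates. The matrix may have any rank, and ties in the subproblem may be broken arbitrarily.

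**Keywords:** Sparse optimization, iterative weighted thresholding method, capped $l_1$ penalty, convergence analysis.

**AMS subject classifications.** 65K05, 90C25, 90C26

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, the basic problem of compressed sensing is

$$\min_{x\in\mathbb R^n}\|x\|_0\quad s.t.\quad Ax=b, \tag{1}$$

where $\|x\|_0$ counts the nonzero entries of $x$. Zhu, Huang, Chen and Peng [14] approach it through the penalty problem

$$\min_{x\in\mathbb R^n,\ w\in\{0,1\}^n}\ \Phi(x,w):=\mu f(x)+\sum_{i=1}^n w_i(|x_i|-\varepsilon),\qquad f(x)=\tfrac12\|Ax-b\|^2, \tag{2}$$

with $\mu,\varepsilon>0$. Their Iterative Weighted Thresholding method (IWT) replaces $f$ by a quadratic upper model of curvature $L$ and minimizes over $x$ and $w$ jointly.

Their main result [14, Theorems 2.2–2.5] assumes that $A$ has full row rank and that $L$ exceeds the Lipschitz constant of $\nabla f$. It gives an explicit bound on the number of changes of $w$ and a rate $O(1/l)$ for the objective $l$ steps after the last change. It also states that the iterates converge to a pair which is optimal in each of $x$ and $w$ separately. This is the result that we prove here.

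### 1.1 Previous work

The convergence proofs for such methods that we know fall into three classes.

(i) *Proofs from an explicit thresholding formula.* One solves the subproblem, reads off a jump in the solution, deduces that an index set is eventually fixed, and studies the convex iteration that remains. Examples are Blumensath and Davies [3] and Lu [10] for hard thresholding, and [14] itself. Deng and Mazumder [7] recently used a similar reduction for a hard-soft thresholding method.

Apart from [14], the closest work is that of Fornasier and Ward [8], who treat the penalties $\sum_i\min\{|x_i|^p,r^p\}$, also in infinite dimension, and prove convergence to local minimizers. Eliminating $w$ from (2) gives their case $p=1$, up to scaling and an additive constant. They compute the thresholding function, in two cases when $p=1$ [8, Proposition 3.3]. They obtain the existence of minimizers from an extension of the Frank–Wolfe theorem [8, Proposition 2.3].

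(ii) *Proofs from the Kurdyka–Łojasiewicz inequality*, e.g., [1, 4, 13]. These apply to many penalties, but they need a bounded sequence or at least a cluster point. That requires a separate argument for (2), which is not coercive when $m<n$.

(iii) *Proofs from unions of averaged operators.* Dao and Tam [5] obtain local convergence in this way when the penalty is a minimum of finitely many convex functions.

### 1.2 Our contribution

We show that the subproblem need not be solved. Put $\tau=1/(\mu L)$, and suppose that a coordinate of the iterates equals $a$ with weight $1$ at one time and equals $c$ with weight $0$ at another. Comparing each of these choices with a single competitor gives

$$\min\{\tau^2,2\tau\varepsilon\}\ \le\ 2\tau(\varepsilon-|a|)\ \le\ (a-c)^2 .$$

This line yields the constants of [14] in both of its regimes, $\varepsilon\ge\tau/2$ and $\varepsilon<\tau/2$. The same comparisons show that the limiting weights are optimal. The rest of the proof treats IWT as an exact proximal iteration for $\Phi$ in a suitable norm. It invokes no convergence theorem, no Frank–Wolfe theorem and no Łojasiewicz inequality. Table 1 compares the steps with those of [14].

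**Table 1: steps of the two proofs**

| step | in [14] | here |
|---|---|---|
| jump when a weight changes | closed form, by cases in each regime | two comparisons |
| strict decrease | fixed-point lemma, by coordinatewise cases | equality case of the descent inequality |
| stationarity of the limit | limit of subgradients, in four cases | the limit minimizes a convex function |
| regime $\varepsilon<\tau/2$ | separate statements, proofs omitted | covered by the same proof |

Our proof also closes two small gaps in the preprint [14]. There the limiting convex problem is tacitly assumed to have a solution. Moreover, convergence is inferred from boundedness and $\|x^{k+1}-x^k\|\to0$, which do not suffice in general (consider $\sin\sqrt k$).

Several ingredients are borrowed. The order of the argument (descent, fixed weights, convex phase) is that of [3, 8, 10, 14], and the counting of changes follows [10, 14]. Identity (5) below is the surrogate functional of Daubechies, Defrise and De Mol [6], and the chain (8) appears in [8, Lemma 3.1]. Inequality (10) and its use are standard for proximal methods [2, 9, 12]. Gaps in the values of minimizers under nonconvex penalties are also a known phenomenon; see Nikolova [11]. Our contribution is the comparison argument of Lemma 2.1, which we have not seen elsewhere, and the short proof that it permits.

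Subsection 2.1 gives, for completeness, a brief proof of the reformulation behind (2). Subsections 2.2 and 2.3 contain the convergence proof and do not depend on it. Section 3 concludes.

### 1.3 Notations and assumption

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $w\circ x$ for the entrywise product. The $s$-th largest of $|x_1|,\dots,|x_n|$ is $|x|_s^\downarrow$. Let $L_f\ge\|A\|^2$ be a Lipschitz constant of $\nabla f$. The convergence proof assumes only

$$\mu>0,\qquad\varepsilon>0,\qquad L>L_f .$$

We set

$$\tau=\frac1{\mu L},\qquad \delta=\min\{\tau,\sqrt{2\tau\varepsilon}\}.$$

The function $\Phi(\cdot,w)$ is convex, with subdifferential

$$\partial_x\Phi(x,w)=\{\mu\nabla f(x)+w\circ\xi:\ \xi\in[-1,1]^n,\ \xi_i=\operatorname{sign}(x_i)\text{ if }x_i\ne0\}.$$

We call $(x,w)$ *stationary* if this set contains $0$, that is, if $x$ minimizes $\Phi(\cdot,w)$. We use the usual optimality condition:

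**(O)** If $F$ is convex, $g$ is differentiable and $x$ minimizes $F+g$, then $F(x)-F(z)\le\langle\nabla g(x),z-x\rangle$ for all $z$.

It follows by comparing $x$ with $x+t(z-x)$, dividing by $t$ and letting $t\downarrow0$.

## 2 Iterative weighted thresholding method

### 2.1 Equivalent problem

Problem (2) is the penalized form of

$$\min_{x,w}\ \sum_{i=1}^n w_i(|x_i|-\varepsilon)\quad s.t.\quad Ax=b,\ w\in\{0,1\}^n. \tag{3}$$

In this subsection only, suppose that (1) is feasible with minimum $s\ge1$, and put $\varepsilon_0=\inf\{|x|_s^\downarrow:Ax=b\}$. The next two statements are [14, Proposition 2.1 and Theorem 2.1].

**Proposition 2.1.** *The number $\varepsilon_0$ is positive.*

*Proof.* The set $\{Az:\|z\|_0\le s-1\}$ is a finite union of subspaces that misses $b$, so its distance $d$ from $b$ is positive. Let $Ax=b$, and let $z$ retain $s-1$ entries of $x$ of largest modulus and be zero elsewhere. Then $d\le\|A(x-z)\|\le\|A\|\sqrt n\,|x|_s^\downarrow$. $\square$

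**Theorem 2.1.** *Let $0<\varepsilon<\varepsilon_0$. Every solution $x$ of (1), paired with the indicator vector $w$ of its zero entries, solves (3). For every solution $(x,w)$ of (3), the vector $x$ solves (1).*

*Proof.* A feasible $x$ has at least $s$ entries of modulus greater than $\varepsilon$. Hence

$$n\varepsilon+\sum_i w_i(|x_i|-\varepsilon)\ \ge\ \sum_i\min\{|x_i|,\varepsilon\}\ \ge\ s\varepsilon .$$

The second inequality is tight exactly when $\|x\|_0=s$. For such an $x$, the stated $w$ makes the first one tight as well. Both claims follow. $\square$

### 2.2 Iterative weighted thresholding method

At a point $y$, IWT minimizes the model

$$P(y,x,w)=\mu\Big(f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2\Big)+\sum_i w_i(|x_i|-\varepsilon). \tag{4}$$

A minimizer exists, since $P$ is strongly convex in $x$ for each of the finitely many $w$.

> **Algorithm 1: IWT [14]**
>
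> **Input:** $x^0\in\mathbb R^n$, $\mu>0$, $\varepsilon>0$, $L>L_f$.
>
> **For** $k=0,1,2,\dots$, let $(x^{k+1},w^{k+1})$ be any minimizer of $P(x^k,\cdot,\cdot)$ over $\mathbb R^n\times\{0,1\}^n$.

In [14] the loop is stopped once $\partial_x\Phi$ at the current pair contains a vector whose $l_\infty$-norm is below a positive tolerance. In particular, it stops at any stationary pair. Statements about limits refer to the infinite sequence.

We use two ways of writing (4). First, $f(x)=f(y)+\langle\nabla f(y),x-y\rangle+\frac12\|A(x-y)\|^2$, so

$$P(y,x,w)=\Phi(x,w)+Q(x-y),\qquad Q(d):=\frac\mu2\big(L\|d\|^2-\|Ad\|^2\big). \tag{5}$$

The quadratic form $Q$ is positive definite:

$$\frac{\mu(L-L_f)}2\|d\|^2\le Q(d)\le\frac{\mu L}2\|d\|^2. \tag{6}$$

Second, put $u=y-\nabla f(y)/L$. Completing the square shows that, up to a term depending only on $y$, the function $2\tau P(y,x,w)$ equals $\sum_i p_{u_i}(x_i,w_i)$, where

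$$p_r(t,v)=(t-r)^2+2\tau v(|t|-\varepsilon),\qquad t\in\mathbb R,\ v\in\{0,1\}. \tag{7}$$

Thus every pair $(x_i^k,w_i^k)$ with $k\ge1$ minimizes $p_r$ for some real $r$.

**Lemma 2.1.** *Let $r\in\mathbb R$.*

*i) If $(a,1)$ minimizes $p_r$, then $\delta^2\le2\tau(\varepsilon-|a|)$. In particular, $|a|<\varepsilon$.*

*ii) If $(c,0)$ minimizes $p_r$, then $2\tau(\varepsilon-|t|)\le(t-c)^2$ for all $t\in\mathbb R$. In particular, $|c|\ge\varepsilon$.*

*Proof.* i) For $a=0$ the claim is $\delta^2\le2\tau\varepsilon$, which holds by definition. For $a\ne0$ the derivative of $p_r(\cdot,1)$ vanishes at $a$, so $|a-r|=\tau\ge\delta$. The claim now follows from $p_r(a,1)\le p_r(r,0)=0$.

ii) Here $c=r$, and the claim is the inequality $0=p_r(c,0)\le p_r(t,1)$. Taking $t=c$ gives $|c|\ge\varepsilon$. $\square$

**Remark.** The following check is not used in any proof. It confirms that the explicit operator of [14] is an instance of Algorithm 1. The minimum of $p_r(\cdot,1)$ is attained at $\operatorname{soft}(r)=\operatorname{sign}(r)\max\{|r|-\tau,0\}$ and equals

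$$r^2-\max\{|r|-\tau,0\}^2-2\tau\varepsilon .$$

This increases with $|r|$ and vanishes at $|r|=\theta$, where $\theta=\varepsilon+\tau/2$ if $\varepsilon\ge\tau/2$, and $\theta=\sqrt{2\tau\varepsilon}<\tau$ otherwise. So $(r,0)$ is optimal for $|r|\ge\theta$, and $(\operatorname{soft}(r),1)$ is optimal for $|r|<\theta$. These are formulas (11) and (12) of [14].

### 2.3 Convergence of IWT

Write $\Phi_k=\Phi(x^k,w^k)$ for $k\ge1$ and $P_k=P(x^k,x^{k+1},w^{k+1})$ for $k\ge0$. We first treat the objective values and the weights.

**Theorem 2.2.** *Let $\mu,\varepsilon>0$ and $L>L_f$. Every sequence produced by Algorithm 1 has the following properties.*

*i) If $k\ge1$ and $w^{k+1}\ne w^k$, then $\|x^{k+1}-x^k\|\ge\delta$.*

*ii) The sequence $\{\Phi_k\}$ is nonincreasing and has a finite limit $\Phi^*$. If $k\ge1$ and $(x^k,w^k)$ is not stationary, then $\Phi_{k+1}<\Phi_k$.*

*iii) The number of indices $k\ge1$ with $w^{k+1}\ne w^k$ does not exceed*

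$$J^*=\left\lfloor\frac{2(\Phi_1-\Phi^*)}{\mu(L-L_f)\,\delta^2}\right\rfloor .$$

*Hence there are $K\ge1$ and $w^*\in\{0,1\}^n$ with $w^k=w^*$ for all $k\ge K$.*

*iv) The sequence $\{P_k\}$ is nonincreasing. If $k\ge1$ and $(x^k,w^k)$ is not stationary, then $P_k<P_{k-1}$.*

*Proof.* i) For some $i$, the pairs $(x_i^k,w_i^k)$ and $(x_i^{k+1},w_i^{k+1})$ are $(a,1)$ and $(c,0)$ in some order. Apply Lemma 2.1 to each pair, taking $t=a$:

$$\delta^2\le2\tau(\varepsilon-|a|)\le(a-c)^2\le\|x^{k+1}-x^k\|^2 .$$

ii) and iv) For $k\ge1$, identity (5) and the minimality of $(x^{k+1},w^{k+1})$ give

$$P_{k-1}\ \ge\ \Phi_k=P(x^k,x^k,w^k)\ \ge\ P_k=\Phi_{k+1}+Q(x^{k+1}-x^k). \tag{8}$$

So both sequences are nonincreasing, and they are bounded below by $-n\varepsilon$. If $\Phi_k=P_k$, then $x^k$ minimizes $\Phi(\cdot,w^k)+Q(\cdot-x^k)$. Since $\nabla Q(0)=0$, condition (O) then shows that $(x^k,w^k)$ is stationary. At a nonstationary pair we therefore have $\Phi_k>P_k$, and (8) gives both strict inequalities.

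iii) By i), (6) and (8), each change of the weights lowers $\Phi_k$ by at least $\mu(L-L_f)\delta^2/2$. The total decrease is $\Phi_1-\Phi^*$. $\square$

Let $K$ and $w^*$ be as in iii), and let $X^*$ be the solution set of the convex problem

$$\min_{x\in\mathbb R^n}\ \frac\mu2\|Ax-b\|^2+\|w^*\circ x\|_1. \tag{9}$$

Its objective differs from $F:=\Phi(\cdot,w^*)$ by a constant.

**Theorem 2.3.** *Under the assumptions of Theorem 2.2, the set $X^*$ is nonempty and the following hold.*

*i) For every $\tilde x\in X^*$ and every $l\ge1$,*

$$0\le\Phi(x^{K+l},w^*)-\Phi(\tilde x,w^*)\le\frac{\mu L\|\tilde x-x^K\|^2}{2l}.$$

*ii) The sequence $\{x^k\}$ converges to a point $x^*\in X^*$.*

*iii) For all large $k$, $\operatorname{sign}(x_i^k)=\operatorname{sign}(x_i^*)$ whenever $x_i^*\ne0$.*

*iv) There is $\xi^*\in[-1,1]^n$, with $\xi_i^*=\operatorname{sign}(x_i^*)$ whenever $x_i^*\ne0$, such that $\mu\nabla f(x^*)+w^*\circ\xi^*=0$. Moreover, $(x^*,w^*)$ is a saddle point of (2) in the sense of [14]:*

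$$\Phi(x^*,w^*)\le\Phi(x,w^*)\quad\text{and}\quad\Phi(x^*,w^*)\le\Phi(x^*,w)\qquad\text{for all }x\in\mathbb R^n,\ w\in\{0,1\}^n.$$

*v) $\|\nabla f(x^*)\|=\|A^T(Ax^*-b)\|=\|w^*\circ\xi^*\|/\mu$.*

*Proof.* The function $(y,q)\mapsto\frac\mu2\|y-b\|^2+\|q\|_1$ is continuous and coercive, so it attains a minimum on the subspace $\{(Ax,w^*\circ x):x\in\mathbb R^n\}$. Thus $X^*\ne\emptyset$.

Let $k\ge K$ and $z\in X^*$. By (5), the point $x^{k+1}$ minimizes $F+Q(\cdot-x^k)$. Condition (O) and the expansion $Q(d+e)=Q(d)+\langle\nabla Q(d),e\rangle+Q(e)$ give

$$0\le F(x^{k+1})-F(z)\le\langle\nabla Q(x^{k+1}-x^k),\,z-x^{k+1}\rangle\le Q(z-x^k)-Q(z-x^{k+1}). \tag{10}$$

i) Take $z=\tilde x$ and sum (10) over $k=K,\dots,K+l-1$. Since $F(x^k)=\Phi_k$ is nonincreasing for $k\ge K$, we get $l\,\big(F(x^{K+l})-F(\tilde x)\big)\le Q(\tilde x-x^K)$. Now apply (6).

ii) By (10), the sequence $\{Q(z-x^k)\}_{k\ge K}$ is nonincreasing for every $z\in X^*$. By (6), $\{x^k\}$ is therefore bounded and has a cluster point $x^*$. Statement i) and the continuity of $F$ give $x^*\in X^*$. So $\{Q(x^*-x^k)\}_{k\ge K}$ is nonincreasing and has a subsequence tending to $0$. Hence $x^k\to x^*$.

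iii) This follows at once from ii).

iv) Since $x^*$ minimizes $F$, we have $0\in\partial_x\Phi(x^*,w^*)$ and the first inequality. Lemma 2.1 and ii) give $|x_i^*|\le\varepsilon$ when $w_i^*=1$, and $|x_i^*|\ge\varepsilon$ when $w_i^*=0$. So $w^*$ minimizes each term $w_i(|x_i^*|-\varepsilon)$, which gives the second inequality.

v) Take norms in $\mu\nabla f(x^*)=-w^*\circ\xi^*$. $\square$

**Remark.** (1) If $\varepsilon\ge\frac1{2\mu L}$, then

$$\delta=\frac1{\mu L},\qquad J^*=\left\lfloor\frac{2\mu L^2(\Phi_1-\Phi^*)}{L-L_f}\right\rfloor,$$

and we obtain Theorems 2.2 and 2.3 of [14]. If $\varepsilon<\frac1{2\mu L}$, then

$$\delta=\sqrt{\frac{2\varepsilon}{\mu L}},\qquad J^*=\left\lfloor\frac{L(\Phi_1-\Phi^*)}{\varepsilon(L-L_f)}\right\rfloor,$$

and we obtain Theorems 2.4 and 2.5 of [14].

(2) In [14], $\{\Phi_k\}$ and $\{P_k\}$ are called strictly decreasing. As the proof there shows, this means strictly decreasing until the algorithm stops, which is what Theorem 2.2 gives. The qualification is necessary, since $b=0$ and $x^0=0$ produce a constant sequence. The stopping test is always met after finitely many steps: by (O), $\partial_x\Phi(x^{k+1},w^{k+1})$ contains $-\nabla Q(x^{k+1}-x^k)$, which tends to $0$ by (6) and (8).

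(3) The rank of $A$ matters only for passing from v) to feasibility. If $A$ has full row rank and smallest singular value $\sigma$, then v) gives $\|Ax^*-b\|\le\sqrt n/(\mu\sigma)$.

## 3 Conclusions

For fixed $\mu,\varepsilon>0$ and $L>L_f$, the convergence theorem for IWT follows from Lemma 2.1 and the two inequalities (8) and (10). It holds for every matrix $A$, every starting point and every choice among the minimizers of the subproblem. The explicit thresholding operator and its two regimes are needed to implement the method, but not to analyze it. We have not considered the homotopy variants in [14], where the parameters change during the run.
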